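\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\tail}{\overline{F}_\mu}

\begin{document}
\title{A short proof of exponential ergodicity for L\'evy Langevin Monte Carlo with heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Behme and L\"utke Schwienhorst \cite{BLS} showed that a stochastic differential equation with compound Poisson noise can be tuned to converge exponentially fast to a prescribed heavy-tailed distribution on the half-line. We give a short, self-contained proof of their theorem. In a coordinate in which the drift has unit speed, invariance of the target reduces to a linear differential equation of first order, and the time of a single jump provides a Doeblin bound. The proof needs no generator, no Schwartz distributions, no approximating processes and no external ergodic theorem. It also shows that the regularity assumptions on the target density and on the jump distribution can be omitted, and that the latter need not have full support.
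\end{abstract}

\noindent
{\em AMS 2020 Subject Classifications:} primary: 60J25, 60H10, 60G51; secondary: 65C05

\noindent
{\em Keywords:} Compound Poisson process, Exponential ergodicity, Heavy tails, Invariant distribution, Langevin Monte Carlo, Storage process

\section{Introduction}

A Markov process can serve as a sampler for a distribution $\bpi(\dd x)=\pi(x)\dd x$ once two things are known: that $\bpi$ is invariant, and that the starting point is forgotten quickly. For the Langevin diffusion, whose drift is a multiple of $\nabla\ln\pi$, the construction asks for a differentiable density, and exponential convergence is typically lost when $\bpi$ has heavy tails, cf.\ \cite{RT}.

\emph{L\'evy Langevin Monte Carlo} (LLMC), introduced in \cite{Oe}, works instead with the stochastic differential equation (SDE)
\begin{equation}\label{sde}
	\dd X_t=\phi(X_t)\dd t+\dd L_t,\quad t\geq 0,
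\end{equation}
in which $L$ is a L\'evy process and the drift $\phi$ is computed from $L$ and $\pi$. For targets on $(0,\infty)$ and compound Poisson noise, the main result of \cite{BLS} states that the solution converges to $\bpi$ exponentially fast in a weighted total variation norm, provided that the jumps have sufficiently heavy tails. The density may be discontinuous. Then $\phi$ is discontinuous as well, and most of the work in \cite{BLS} goes into showing that the limit really is $\bpi$.

In this article we reprove that theorem by elementary means. We describe a position by the time the drift needs to travel between it and a fixed reference point. Between jumps the process then moves at unit speed however rough $\pi$ is, and both invariance and mixing can be verified by hand.

\subsection{Relation to literature}

To our knowledge the only earlier proof of the theorem is the original one in \cite{BLS}, which follows the plan devised in \cite{Oe} for targets with exponential tails. It obtains an invariant distribution from the theory of Harris recurrence in \cite{MT2,MT3}, and identifies it in several steps. The invariant distribution is shown to solve the distributional equation of \cite{BO} and to have a density. The equation is solved interval by interval for jumps that are bounded away from zero. General jumps are then reached by a pathwise approximation, which has to be followed across the discontinuities of $\phi$, see \cite[Sec.~3.2]{BLS}. Theorem~\ref{thm-invariance} below replaces all of these steps by one computation. Likewise, the arguments on petite sets and irreducible skeleton chains, together with the general theory they feed into, give way to Lemma~\ref{lem-small} and the single estimate \eqref{onestep}. We do retain from \cite[Thm.~3.2]{BLS} the lower bound in \eqref{G-bounds} and the way it produces a Lyapunov function.

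Solutions of \eqref{sde} with negative drift and positive jumps are known as storage processes. The travel time \eqref{theta} is a classical tool for them, and it also appears in \cite[Thm.~3.1]{Oe} to show that $0$ is not reached. Equally classical is the link between stationary laws and the balance of up- and downcrossings that underlies \eqref{drift}: see \cite{HR} for the case in which $0$ is reachable, and \cite{BRT} for left-continuous release rates with positive right limits. Our identity \eqref{pi-duhamel} is a finite-time relative of the correspondence between invariant laws of a piecewise deterministic process and of its jump chain, cf.\ \cite{Co}.

Two recent works are close in subject but do not cover the present setting. The convergence rates for storage processes in \cite{BMS} require that the drift be locally Lipschitz or that $0$ be reachable. The study of invariant measures of L\'evy-driven SDEs in \cite{KMS} assumes that the test functions form a core of the generator.

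Conditioning on a single jump is used in \cite[Lemma~3.6]{Oe} for jump distributions with a density component of full support. We use only the randomness of the jump time. That this can have a smoothing effect is known, see \cite{NS} and the couplings in \cite{BCGMZ}. Finally, the contraction in Section~\ref{sec-ergodicity} is a variant of the proof of Harris' theorem by Hairer and Mattingly \cite{HM}, written for signed measures as in \cite{CM}. These references credit ideas; none of their results is used below.

\subsection{Outline of this paper}

Section~\ref{sec-main} fixes the model, lists the assumptions and states the theorem. The complete proof is given in Section~\ref{sec-proofs}, and Section~\ref{sec-conclusion} comments on the reach of the method.

\section{Main result}\label{sec-main}

Let $\pi$ be a probability density and $\mu$ a probability measure on $(0,\infty)$. We write $F_{\bpi}(x):=\bpi((0,x])$ and $\tail(x):=\mu((x,\infty))$. The noise is $L_t=\sum_{k=1}^{N_t}\xi_k$, where $N$ is a Poisson process of rate $1$ and the $\xi_k$ have law $\mu$ and are independent of each other and of $N$. The drift of LLMC is
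\begin{equation}\label{drift}
	\phi(x):=-\frac{G(x)}{\pi(x)},\quad\text{where}\quad G(x):=\int_0^x\tail(x-y)\pi(y)\dd y,\quad x>0,
\end{equation}
and $\phi:=0$ on $(-\infty,0]$. We will see in Section~\ref{sec-flow} that \eqref{sde} has a unique strong solution $X$ for each starting point $x>0$, and that $X$ is a Markov process on $(0,\infty)$. Its transition kernels are denoted by $P_t(x,\cdot):=\PP^x(X_t\in\cdot)$. Kernels act on functions from the left and on measures from the right, so $\bpi$ is \emph{invariant} if $\bpi P_t=\bpi$ for all $t\geq0$.

For a measurable $f\geq 1$ and a finite signed measure $\sigma$ we use the \emph{$f$-norm}
\begin{equation*}
	\|\sigma\|_f:=\int f\dd|\sigma|,
\end{equation*}
which equals $\sup_{|g|\leq f}|\sigma(g)|$ whenever it is finite. The process is \emph{exponentially $f$-ergodic} towards $\bpi$ if $\bpi$ is invariant and there are $B<\infty$ and $\beta\in(0,1)$ with
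\begin{equation}\label{exp-erg}
	\|P_t(x,\cdot)-\bpi\|_f\leq Bf(x)\beta^t,\quad x>0,\ t\geq0.
\end{equation}
A function $h:[0,\infty)\to[0,\infty)$ is \emph{norm-like} if $h(x)\to\infty$ as $x\to\infty$. The notation $f_1\lesssim f_2$ means that $f_1(x)\leq c_0f_2(x)$ for some $c_0>0$ and all large $x$.

\subsection{Assumptions}\label{sec-assumptions}

Our only standing assumption is that $\pi$ is Borel measurable with $0<\pi(x)<\infty$ for all $x>0$.

This is implied by the assumptions of \cite[Sec.~2.1 and Thm.~2.2]{BLS}. There, $\pi$ is bounded away from zero on compact subsets of $(0,\infty)$, is piecewise Lipschitz, and satisfies $F_{\bpi}(x)\leq cx\pi(x)$ near $0$, while $\mu$ has a Lipschitz distribution function and charges every open interval. We need none of these five properties.

\subsection{Convergence to heavy-tailed target distributions}

The following statement contains \cite[Thm.~2.2]{BLS}.

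\begin{theorem}\label{thm-main}
	Let $\pi$ be as in Section~\ref{sec-assumptions}. Suppose that $h$ is a continuous norm-like function which has a locally bounded derivative on some half-line $(x_*,\infty)$ and satisfies
	\begin{equation}\label{cond-jump}
		\sup_{x>0}\int_0^\infty\big(h(x+z)-h(x)\big)\mu(\dd z)<\infty
	\end{equation}
	as well as
	\begin{equation}\label{cond-tail}
		\frac{h(x)}{h'(x)}\pi(x)\lesssim\tail(x).
	\end{equation}
	Then the strong solution of \eqref{sde} with drift \eqref{drift} is exponentially $(1+h)$-ergodic towards $\bpi$, and $\bpi$ is its only invariant distribution.
\end{theorem}

\begin{remark}
	In \cite{BLS} the conclusion is called exponential $h$-ergodicity, with $f$-norms defined for $f\geq1$. For $h\geq1$ the two formulations are equivalent, because $h\leq1+h\leq2h$. For a choice such as $h(x)=x$ the weight has to be read as $1+h$. Indeed, $\|\delta_x-\bpi\|_h=h(x)+\bpi(h)$, so \eqref{exp-erg} with $f=h$ would fail at $t=0$ for small $x$.
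\end{remark}

\begin{example}[Rough density and lattice jumps]
	Let $\rho>0$ and let $\pi$ be any positive density with $\pi(x)\lesssim x^{-1-\rho}$. Take $\mu(\{k\})$ proportional to $k^{-1-\rho}$ for $k=1,2,\dots$, and $h(x):=x^q$ with $0<q<\min(\rho,1)$. Since $h$ is subadditive, the supremum in \eqref{cond-jump} is at most $\int z^q\mu(\dd z)<\infty$. The left-hand side of \eqref{cond-tail} equals $x\pi(x)/q\lesssim x^{-\rho}\lesssim\tail(x)$. Hence Theorem~\ref{thm-main} applies, although $\mu$ is discrete and $\pi$ may be nowhere continuous.
\end{example}

\section{Auxiliary results and proofs}\label{sec-proofs}

We first introduce the unit speed coordinate. With its help we prove a minorisation and a moment bound, then the invariance of $\bpi$, and at the end we combine the three. The function $h$ enters only in Lemma~\ref{lem-lyapunov} and in the final step.

\subsection{Motion between jumps}\label{sec-flow}

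Let $Y\sim\bpi$ and $\xi\sim\mu$ be independent. By \eqref{drift},
\begin{equation}\label{G-prob}
	G(x)=\PP(Y\leq x<Y+\xi)=\PP(Y\leq x)-\PP(Y+\xi\leq x).
\end{equation}
As $Y$ and $Y+\xi$ have no atoms, $G$ is continuous. It is strictly positive because $\pi>0$ and $\tail>0$ near $0$. Moreover, $\tail(x)\leq\tail(x-y)\leq1$ in \eqref{drift} gives
\begin{equation}\label{G-bounds}
	\tail(x)F_{\bpi}(x)\leq G(x)\leq F_{\bpi}(x).
\end{equation}
Define
\begin{equation}\label{theta}
	\theta(x):=\int_1^x\frac{\dd y}{|\phi(y)|}=\int_1^x\frac{\pi(y)}{G(y)}\dd y,\quad x>0.
\end{equation}
This function is locally absolutely continuous and strictly increasing. Its limit $\theta(\infty)$ may be finite or infinite.

\begin{lemma}[Unit speed coordinate]\label{lem-flow}
	The function $\theta$ is a homeomorphism from $(0,\infty)$ onto $(-\infty,\theta(\infty))$. For $x>0$, the unique solution of $v(t)=x+\int_0^t\phi(v(s))\dd s$ is
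	\begin{equation}\label{flow}
		u_t(x):=\theta^{-1}\big(\theta(x)-t\big),\quad t\geq0.
	\end{equation}
\end{lemma}
\begin{proof}
	For $x<1$, the upper bound in \eqref{G-bounds} yields
	\begin{equation*}
		\theta(x)\leq-\int_x^1\frac{\pi(y)}{F_{\bpi}(y)}\dd y=\ln F_{\bpi}(x)-\ln F_{\bpi}(1),
	\end{equation*}
	which tends to $-\infty$ as $x\downarrow0$. This proves the first claim. For the second we use the substitution rule, which is valid for monotone absolutely continuous maps and Borel integrands of constant sign. Substituting $s=\theta(x)-\theta(y)$ gives
	\begin{equation*}
		\int_0^t\phi(u_s(x))\dd s=\int_{u_t(x)}^x\frac{\phi(y)}{|\phi(y)|}\dd y=u_t(x)-x.
	\end{equation*}
	Conversely, any solution $v$ is monotone and absolutely continuous. As long as $v(t)>0$, substituting $y=v(s)$ gives $\theta(x)-\theta(v(t))=\int_{v(t)}^x|\phi(y)|^{-1}\dd y=t$, that is, $v(t)=u_t(x)$. By continuity, $v$ therefore never reaches $0$.
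\end{proof}

Since $L$ has finitely many jumps in bounded intervals, \eqref{sde} has exactly one solution for each path of $L$: it follows \eqref{flow} between the jump times $\tau_1<\tau_2<\dots$ of $N$ and increases by $\xi_k$ at $\tau_k$. It stays in $(0,\infty)$, and it is a time-homogeneous Markov process because the increments of $L$ are independent and stationary.

\subsection{Recurrence}

We begin with a lower bound on $P_t(x,\cdot)$ that is uniform over $x\in(0,R]$. The point is that delaying a jump by a time $\delta$ raises the final value of $\theta(X)$ by at most $\delta$. A uniformly distributed jump time therefore spreads mass over the whole range that it sweeps.

\begin{lemma}[Bounded sets are small]\label{lem-small}
	There are $p\in(0,1]$ and a probability measure $\eta$ on $(0,\infty)$ with the following property. For each $R>0$ there is $t_R<\infty$ such that
	\begin{equation*}
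		P_t(x,\cdot)\geq pe^{-t}\eta\quad\text{for all }x\in(0,R],\ t\geq t_R.
	\end{equation*}
\end{lemma}
\begin{proof}
	Fix $0<z_1<z_2<\infty$ with $p:=\mu([z_1,z_2])>0$, and put
	\begin{equation*}
		I:=\big(\theta(z_1)-1,\theta(z_1)\big),\qquad t_R:=\theta(R+z_2)-\theta(z_1)+1.
	\end{equation*}
	Let $x\leq R$, $t\geq t_R$ and $z\in[z_1,z_2]$. If the only jump of $L$ in $[0,t]$ occurs at time $s$ and has size $z$, then $\theta(X_t)$ equals
	\begin{equation*}
		g(s):=\theta\big(u_s(x)+z\big)-(t-s).
	\end{equation*}
	The function $g$ is continuous with $g(0)\leq\theta(z_1)-1$ and $g(t)\geq\theta(z_1)$, so it crosses $I$. Given an interval $(r_1,r_2)\subseteq I$, let $s_2$ be the first time at which $g=r_2$, and let $s_1$ be the last time before $s_2$ at which $g=r_1$. Then $g$ takes values in $(r_1,r_2)$ on $(s_1,s_2)$. Since $g(s)-s$ is decreasing, $s_2-s_1\geq r_2-r_1$.

	The probability of exactly one jump in $[0,t]$, with time in $\dd s$ and size in $\dd z$, is $e^{-t}\dd s\,\mu(\dd z)$. Hence
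	\begin{equation*}
		\PP^x\big(\theta(X_t)\in(r_1,r_2)\big)\geq pe^{-t}(r_2-r_1).
	\end{equation*}
	This comparison with Lebesgue measure extends to open subsets of $I$ by additivity, and to Borel subsets by outer regularity. The claim follows with $\eta$ the image under $\theta^{-1}$ of the uniform distribution on $I$.
\end{proof}

The next lemma shows that the process returns quickly from far out.

\begin{lemma}[Lyapunov bound]\label{lem-lyapunov}
	Let $h$ be as in Theorem~\ref{thm-main}. There are $x_0,c>0$ and $K\geq1$ such that $W(x):=h(x\vee x_0)-h(x_0)$ is non-negative and non-decreasing, $W-h$ is bounded, and
	\begin{equation}\label{lyapunov}
		P_tW\leq e^{-ct}W+K,\quad t\geq0.
	\end{equation}
\end{lemma}
\begin{proof}
	Condition \eqref{cond-tail} presupposes that $h'(x)\neq0$ for large $x$. Derivatives have the intermediate value property and $h\to\infty$, so $h'$ is eventually positive. We can thus choose $x_0>\max(x_*,0)$ and $c_0>0$ such that $h>0$, $h'>0$ and $h\pi\leq c_0h'\tail$ on $[x_0,\infty)$. Then $W$ is non-negative and non-decreasing, and $W-h$ is bounded by the continuity of $h$.

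	With $c:=F_{\bpi}(x_0)/c_0$, the lower bound in \eqref{G-bounds} gives $(\ln h)'\geq c\pi/G$ on $[x_0,\infty)$. If $u_t(x)\geq x_0$, integration over $[u_t(x),x]$ shows that $h(u_t(x))\leq e^{-ct}h(x)$. If $u_t(x)<x_0$, then $W(u_t(x))=0$. In both cases we obtain the first of the inequalities
	\begin{equation*}
		W(u_t(x))\leq e^{-ct}W(x),\qquad\EE\,W(x+\xi)\leq W(x)+C,\qquad x>0,\ t\geq0.
	\end{equation*}
	The second holds for some $C\in[c,\infty)$ by \eqref{cond-jump}, since $W-h$ is bounded. Now condition on $N$, which does not affect the law of the $\xi_k$, and apply the two inequalities alternately along the path. This gives
	\begin{equation*}
		\EE^x\big(W(X_t)\,\big|\,N\big)\leq e^{-ct}W(x)+C\sum_{\tau_k\leq t}e^{-c(t-\tau_k)}.
	\end{equation*}
	The sum has expectation $\int_0^te^{-cs}\dd s\leq1/c$, so \eqref{lyapunov} holds with $K:=C/c$.
\end{proof}

\subsection{Target measure is invariant}

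We show that $t\mapsto\bpi P_t$ and the constant $\bpi$ solve the same Volterra equation. Let $U_t(x,\cdot):=\delta_{u_t(x)}$ be the kernel of the flow, and $J(x,\cdot):=\PP(x+\xi\in\cdot)$ that of one jump.

\begin{theorem}[Invariance of the target]\label{thm-invariance}
	Let $\pi$ be as in Section~\ref{sec-assumptions}. For every jump distribution $\mu$ on $(0,\infty)$ and all $t\geq0$ we have $\bpi P_t=\bpi$.
\end{theorem}
\begin{proof}
	With probability $e^{-t}$ there is no jump in $[0,t]$. Otherwise the time $s$ since the last jump falls into $\dd s\subset(0,t)$ with probability $e^{-s}\dd s$. Given $s$, the noise on $[0,t-s)$ has its original law and is independent of the size of the last jump. Therefore
	\begin{equation}\label{duhamel}
		\bpi P_t=e^{-t}\bpi U_t+\int_0^te^{-s}\,\bpi P_{t-s}JU_s\dd s.
	\end{equation}

	Let $H$ and $H_+$ be the distribution functions of $\theta(Y)$ and $\theta(Y+\xi)$. Since $\pi=G\theta'$ almost everywhere, $\theta(Y)$ has the density $G\circ\theta^{-1}$ on $(-\infty,\theta(\infty))$, and by \eqref{G-prob} this density equals $H-H_+$. On $[\theta(\infty),\infty)$ both the density and $H-H_+$ vanish. As $H-H_+$ is continuous, we arrive at
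	\begin{equation*}
		H'=H-H_+\quad\text{on }\RR.
	\end{equation*}
	Thus $s\mapsto e^{-s}H(r+s)$ has the derivative $-e^{-s}H_+(r+s)$, and
	\begin{equation*}
		H(r)=e^{-t}H(r+t)+\int_0^te^{-s}H_+(r+s)\dd s,\quad r\in\RR.
	\end{equation*}
	For $r=\theta(y)$, formula \eqref{flow} gives $H(r+t)=\PP(u_t(Y)\leq y)$ and $H_+(r+s)=\PP(u_s(Y+\xi)\leq y)$. The last display therefore says that the two sides of
	\begin{equation}\label{pi-duhamel}
		\bpi=e^{-t}\bpi U_t+\int_0^te^{-s}\,\bpi JU_s\dd s
	\end{equation}
	agree on every interval $(0,y]$, and hence as measures.

	Subtracting \eqref{pi-duhamel} from \eqref{duhamel}, we see that $\sigma_t:=\bpi P_t-\bpi$ satisfies $\sigma_t=\int_0^te^{-s}\sigma_{t-s}JU_s\dd s$. Markov kernels do not increase $\|\cdot\|_1$. So for any $T>0$ the number $M:=\sup_{t\leq T}\|\sigma_t\|_1\leq2$ obeys $M\leq(1-e^{-T})M$, which forces $M=0$.
\end{proof}

\subsection{Ergodicity}\label{sec-ergodicity}

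It remains to find one kernel $P_T$ that contracts signed measures of total mass zero. As in \cite{HM}, this is achieved by adding a suitable constant to the weight $W$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
	Take $W,x_0,c,K$ from Lemma~\ref{lem-lyapunov}. By Theorem~\ref{thm-invariance} and \eqref{lyapunov},
	\begin{equation*}
		\bpi(W\wedge n)=\bpi P_t(W\wedge n)\leq\bpi\big((e^{-ct}W+K)\wedge n\big).
	\end{equation*}
	Letting first $t\to\infty$ and then $n\to\infty$ shows that $\bpi(W)\leq K$.

	Choose $R>x_0$ with $W(R)\geq20K$. With the notation of Lemma~\ref{lem-small}, choose $T\geq t_R$ with $e^{-cT}\leq1/4$, and set
	\begin{equation*}
		\varepsilon:=pe^{-T},\qquad\nu:=\varepsilon\eta,\qquad a:=2K/\varepsilon,\qquad V:=a+W.
	\end{equation*}
	By \eqref{lyapunov} we have $P_TV\leq a+K+W/4$. Further, $\nu(W)\leq P_TW(x_0)\leq K$, so that $2K\leq\nu(V)\leq3K$. For $x\leq R$ the measure $P_T(x,\cdot)-\nu$ is non-negative, and for $x>R$ we use the triangle inequality. This yields
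	\begin{equation}\label{onestep}
		\|P_T(x,\cdot)-\nu\|_V\leq
		\begin{cases}
			P_TV(x)-\nu(V)\leq a-K+W(x)/4,&x\leq R,\\
			P_TV(x)+\nu(V)\leq a+4K+W(x)/4,&x>R.
		\end{cases}
	\end{equation}
	In the second case $5K\leq W(x)/4$. Hence both bounds are at most $a-K+W(x)/2\leq\gamma V(x)$, where $\gamma:=1-\varepsilon/2$.

	Let $\sigma$ be a signed measure of total mass zero with $\|\sigma\|_V<\infty$. Then $\sigma P_T=\int(P_T(x,\cdot)-\nu)\,\sigma(\dd x)$, and so
	\begin{equation}\label{contraction}
		\|\sigma P_T\|_V\leq\int\gamma V(x)\,|\sigma|(\dd x)=\gamma\|\sigma\|_V.
	\end{equation}
	Write $t=nT+s$ with $n=\lfloor t/T\rfloor$. By invariance, $P_t(x,\cdot)-\bpi=(P_s(x,\cdot)-\bpi)P_T^n$. Applying \eqref{contraction} $n$ times and using $2K\leq a$, we obtain
	\begin{equation*}
		\|P_t(x,\cdot)-\bpi\|_V\leq\gamma^n\big(P_sV(x)+\bpi(V)\big)\leq\gamma^n\big(W(x)+2a+2K\big)\leq3\gamma^nV(x).
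	\end{equation*}
	The weights $V$ and $1+h$ are both at least $1$ and differ by a bounded function, so each is at most a constant multiple of the other. This proves \eqref{exp-erg} for $f=1+h$ and $\beta=\gamma^{1/T}$. Finally, any invariant distribution $\tilde{\bpi}$ satisfies $\tilde{\bpi}(E)=\int P_t(x,E)\,\tilde{\bpi}(\dd x)\to\bpi(E)$ for all Borel sets $E$ by dominated convergence, so $\tilde{\bpi}=\bpi$.
\end{proof}

\begin{remark}[Uniform ergodicity]
	Suppose that $\theta(\infty)<\infty$, which by \eqref{G-bounds} is the case if $\int_1^\infty\pi(x)/\tail(x)\dd x<\infty$. Then $T:=\theta(\infty)-\theta(z_1)+1$ exceeds every $t_R$ in the proof of Lemma~\ref{lem-small}, so $P_T(x,\cdot)\geq pe^{-T}\eta$ for all $x>0$. The argument for \eqref{contraction} now works with $V=1$ and $\gamma=1-pe^{-T}$. Without any function $h$ it gives
	\begin{equation*}
		\sup_{x>0}\|P_t(x,\cdot)-\bpi\|_1\leq2\big(1-pe^{-T}\big)^{\lfloor t/T\rfloor}.
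	\end{equation*}
	The condition $\theta(\infty)<\infty$ also appears, among further hypotheses, in the criterion for uniform ergodicity of storage processes in \cite[Thm.~2.3]{BMS}.
\end{remark}

\section{Conclusion and outlook}\label{sec-conclusion}

The proof separates the roles of the hypotheses in \cite{BLS}. Well-posedness of the SDE, invariance of the target and the minorisation on bounded sets hold for every positive density and every jump distribution on $(0,\infty)$. Conditions \eqref{cond-jump} and \eqref{cond-tail} serve only to control the return from infinity. When tuning LLMC, the jump distribution may therefore be chosen for its tail and for ease of simulation alone.

The rate $\beta$ is explicit, but it rests on paths with a single jump and we do not expect it to be sharp. The argument also uses the order of the real line, in \eqref{G-prob} and in Lemma~\ref{lem-small}. The multivariate problem raised in \cite{BLS} would need a substitute for both steps.

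\end{document}
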